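# A short error analysis of low-rank forward-backward smoothing via two-sided pivot bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank block-Thomas algorithm of Pnevmatikakis, Rahnama Rad, Huggins and Paninski speeds up Kalman smoothing by keeping only a fraction $\theta$ of a covariance correction at each timestep. Their main theorem says that the algorithm exactly solves a positive definite block-tridiagonal system. It also says that the matrix of this system is within $O(1-\theta)$ of the true Hessian when the dynamics matrix satisfies $\|A\|<1$. We give a short proof based on one chain of matrix inequalities, with no Taylor expansion and no comparison between the truncated and exact recursions. We assume positive definite initial and noise covariances, but no normality, commutativity or stationarity. The constant is explicit, and it is independent of the number of timesteps whenever the information in each observation is uniformly bounded.

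**Keywords:** block-tridiagonal systems, incomplete factorization, Kalman smoothing, low rank methods

## 1 Introduction

Estimating the path of a large dynamical system from noisy measurements is a basic task in time series analysis. In a linear-Gaussian model the posterior mean solves a block-tridiagonal system, and block elimination finds it in $O(d^3)$ time per timestep, where $d$ is the state dimension. The cost lies in the dense $d\times d$ pivots. If these are replaced by approximations, each new pivot inherits the errors of all the earlier ones, and one must show that the total error stays small.

Two lines of work bear on this question. The first is numerical linear algebra. Incomplete block factorizations use approximate inverses of the pivots, and for a block-tridiagonal matrix they change only the diagonal blocks (Concus et al., 1985). For the exact recursion, Aravkin et al. (2013) expressed the pivots through the filter covariances and bounded them by the extreme eigenvalues of the whole system.

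The second line writes a posterior covariance as the prior covariance minus a low-rank term (Paninski, 2010). Pnevmatikakis and Paninski (2012) used a scheme of this kind to compute Newton directions in log-concave models, and studied its stability and convergence. More recently, Pförtner et al. (2025) interpreted the truncation of the low-rank term in a Kalman filter as added noise, which can only increase the covariance.

Our subject is Theorem 4.1 of Pnevmatikakis, Rahnama Rad, Huggins and Paninski (2012), henceforth PRHP, on their low-rank block-Thomas (LRBT) algorithm. Their proof factors the approximate Hessian, shows that the truncated pivots are positive definite, and observes that the error is block diagonal. We keep these three observations and reprove them in a few lines. The difficult part is the size of the error, which PRHP handle with four further ingredients:

1. a closed formula for the prior pivots, given for commuting model matrices (their Lemma C.1);
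2. a Taylor expansion of a matrix inverse (their eq. (91));
3. a representation of the exact pivots by matrices that grow with time (their Appendix B.5 and Remark C.3);
4. a comparison of the truncated and exact recursions, stated there as an expectation (their eq. (94)).

In this paper we remove all four. Whatever was discarded earlier, each approximate inverse pivot lies between the covariance of the current state given everything else and its covariance given nothing. Neither bound involves the truncations, so there is no error to follow through time. An exact identity for a difference of inverses then finishes the proof. We know of no shorter argument.

Section 2 fixes notation, and Section 3 states the algorithm and the results. The complete proof of the theorem is Appendix A.1. The rest of the appendix treats complements that this proof does not use.

## 2 Basic smoothing setup

Let the states $x_1,\dots,x_T\in\mathbb R^d$ and the observations $y_1,\dots,y_T$ follow

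$$x_1\sim\mathcal N(0,V_0),\qquad x_{t+1}=Ax_t+\epsilon_t,\qquad y_t=B_tx_t+\eta_t, \tag{1}$$

with independent noises $\epsilon_t\sim\mathcal N(0,V)$ and $\eta_t\sim\mathcal N(0,W_t)$. Throughout, $V_0$, $V$ and $W_t$ are positive definite. The prior covariances $C_{0,t}=\mathrm{Cov}(x_t)$ satisfy

$$C_{0,1}=V_0,\qquad C_{0,t+1}=AC_{0,t}A^\top+V. \tag{2}$$

The smoothed mean $\mathbf s=\mathbb E(x_{1:T}\mid y_{1:T})$ solves $H\mathbf s=-\nabla$. Here $H$ is the Hessian of the negative log-posterior and $\nabla$ is its gradient at zero. Put $E=A^\top V^{-1}$, $N_t=A^\top V^{-1}A$ for $t<T$, and $N_T=0$. Then $H$ is block tridiagonal, with $-E$ above the diagonal, $-E^\top$ below it, and diagonal blocks

$$H_t=D_t+B_t^\top W_t^{-1}B_t,\qquad D_1=V_0^{-1}+N_1,\qquad D_t=V^{-1}+N_t\quad(t\ge2). \tag{3}$$

We write $\|\cdot\|$ for the spectral norm, and $X\preceq Y$ when $Y-X$ is positive semidefinite. We use two textbook facts (Horn and Johnson, 2013). First, $0\prec X\preceq Y$ implies $Y^{-1}\preceq X^{-1}$ and $\|X\|\le\|Y\|$. Second, for $X,Q\succ0$ the Woodbury identity holds:

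$$(X+OQO^\top)^{-1}=X^{-1}-X^{-1}O\,(Q^{-1}+O^\top X^{-1}O)^{-1}O^\top X^{-1}. \tag{4}$$

## 3 Low-rank forward-backward smoothing

### 3.1 The LRBT algorithm

With no observations, block elimination produces the prior pivots

$$\tilde D_1=D_1,\qquad \tilde D_t=D_t-E^\top\tilde D_{t-1}^{-1}E. \tag{5}$$

The LRBT algorithm accounts for the observations by subtracting a low-rank matrix from $\tilde D_t^{-1}$.

---

**Algorithm 1** LRBT with threshold $\theta\in[0,1]$ (PRHP, Algorithm 3)

Start with $L_0,\Sigma_0$ empty and $\tilde{\mathbf q}_0=0$.

**for** $t=1$ to $T$ **do**

- $O_t=[\,B_t^\top\ \ E^\top L_{t-1}\,]$ and $Q_t=\mathrm{blkdiag}\{W_t^{-1},\Sigma_{t-1}\}$.
- $G_t=\tilde D_t^{-1}O_t\,(Q_t^{-1}+O_t^\top\tilde D_t^{-1}O_t)^{-1}O_t^\top\tilde D_t^{-1}$.
- Put in the diagonal matrix $\Sigma_t$ the fewest leading eigenvalues of $G_t$ whose sum is at least $\theta\operatorname{tr}G_t$. Put the corresponding orthonormal eigenvectors in $L_t$.
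- $\tilde M_t^{-1}=\tilde D_t^{-1}-L_t\Sigma_tL_t^\top$.
- $\tilde{\mathbf q}_t=-\tilde M_t^{-1}(\nabla_t-E^\top\tilde{\mathbf q}_{t-1})$.

Set $\tilde{\mathbf s}_T=\tilde{\mathbf q}_T$.

**for** $t=T-1$ to $1$ **do** $\ \tilde{\mathbf s}_t=\tilde{\mathbf q}_t+\tilde M_t^{-1}E\,\tilde{\mathbf s}_{t+1}$.

---

In practice the eigenpairs come from a thin SVD of a factor of $G_t$. Several formulas in PRHP, including their eq. (33), interchange $E$ and $E^\top$. This makes no difference when $E$ is symmetric. We use the placement for which the untruncated algorithm solves $H\mathbf s=-\nabla$ for every $A$.

We need only the following properties of the truncation:

$$\Sigma_t\succ0,\qquad R_t:=G_t-L_t\Sigma_tL_t^\top\succeq0,\qquad \operatorname{tr}R_t\le(1-\theta)\operatorname{tr}G_t. \tag{6}$$

They also hold when a step is left untruncated, as the first step is in PRHP.

### 3.2 Analysis of the algorithm

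Let $h=\max_t\|H_t\|$. By (3),

$$h\le\max\{\|V_0^{-1}\|,\|V^{-1}\|\}+\|A^\top V^{-1}A\|+\max_t\|B_t^\top W_t^{-1}B_t\|.$$

**Theorem 3.1.** *For every $A$ and every $\theta\in[0,1]$, Algorithm 1 is well defined and returns $\tilde{\mathbf s}=-\tilde H^{-1}\nabla$, where*

$$\tilde H=\begin{bmatrix}\tilde M_1&-E&&\\-E^\top&\tilde M_2+E^\top\tilde M_1^{-1}E&\ddots&\\&\ddots&\ddots&-E\\&&-E^\top&\tilde M_T+E^\top\tilde M_{T-1}^{-1}E\end{bmatrix}. \tag{7}$$

*Moreover, $0\prec\tilde H\preceq H$ and*

$$\|\tilde H-H\|\le(1-\theta)\,h^2\max_t\operatorname{tr}G_t. \tag{8}$$

*If $\|A\|<1$, then*

$$\|\tilde H-H\|\le(1-\theta)\,h^2\tau,\qquad \tau=\max\Big\{\operatorname{tr}V_0,\ \frac{\operatorname{tr}V}{1-\|A\|^2}\Big\}. \tag{9}$$

Neither $h$ nor $\tau$ depends on $\theta$. Thus (9) gives $\|\tilde H-H\|=O(1-\theta)$, uniformly in $T$ whenever $\|B_t^\top W_t^{-1}B_t\|$ is uniformly bounded. The estimate of PRHP relies on such a bound too, since its constant contains the norms of the pivots. Theorem 3.1 is therefore their Theorem 4.1, with an explicit constant and the extra conclusion $\tilde H\preceq H$.

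To describe the proof, let $\hat M_t=\tilde D_t+O_tQ_tO_t^\top$ be the pivot at time $t$ just before truncation. We show in Appendix A.1 that

$$H_t^{-1}\ \preceq\ \hat M_t^{-1}\ \preceq\ \tilde M_t^{-1}\ \preceq\ \tilde D_t^{-1}\ \preceq\ C_{0,t}. \tag{10}$$

The left end is the covariance of $x_t$ given the data and all other states, and it bounds the size of the pivots. The right end is the prior covariance, and it bounds the amount that can be discarded.

The error in the smoothed mean follows from the theorem.

**Corollary 3.2.** *Let $\|A\|<1$, and put $\mu=(1-\|A\|)^2/\max\{\|V_0\|,\|V\|\}$ and $\varepsilon=(1-\theta)h^2\tau/\mu$. If $\varepsilon<1$, then*

$$(1-\varepsilon)H\preceq\tilde H\preceq H,\qquad \|\tilde{\mathbf s}-\mathbf s\|\le\frac{\varepsilon}{1-\varepsilon}\,\|\mathbf s\|.$$

In particular, preconditioning $H$ by $\tilde H$ gives a condition number of at most $1/(1-\varepsilon)$. This is the estimate needed for the iterative method in Appendix C.2 of PRHP.

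The constant $\tau$ can grow with $d$. A few more lines replace it by a constant in which the number of observations takes the place of the dimension.

**Proposition 3.3.** *Let $\|A\|<1$, $b=\max_t\dim y_t$ and $c=\max\{\|V_0\|,\|V\|/(1-\|A\|^2)\}$. Then $\operatorname{tr}G_t\le bh^3c^4/(1-\|A\|^2)$ for all $t$. Hence (9) also holds with this quantity in place of $\tau$.*

## 4 Discussion

We have bounded the LRBT error without following it from one timestep to the next. The bounds in (10) hold for every threshold and every history of truncations, so the exact pivots never enter the argument.

The proof also isolates the role of stability. The pivots satisfy $\tilde M_t\preceq\hat M_t\preceq H_t$ for every $A$, and the hypothesis $\|A\|<1$ serves only to bound $\operatorname{tr}C_{0,t}$. Consequently (9) holds with $\tau=\sup_t\operatorname{tr}C_{0,t}$ whenever this is finite, for example when $A$ has spectral radius less than one. Remark A.1 shows that $\|A\|\le1$ is not enough, and that the order $1-\theta$ cannot be improved.

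Our results concern accuracy. The running time depends on the ranks retained by the truncation, which PRHP study separately and which we have not addressed.

# Supplementary Material

## A Convergence properties

### A.1 Proof of Theorem 3.1

*The prior pivots.* We claim that

$$\tilde D_t=C_{0,t}^{-1}+N_t. \tag{11}$$

This is the no-observation case of a standard identity (Aravkin et al., 2013, eq. (IV.3)). It holds at $t=1$ by definition. If it holds at $t-1$, then (2) and (4) give

$$C_{0,t}^{-1}=V^{-1}-E^\top\big(C_{0,t-1}^{-1}+A^\top V^{-1}A\big)^{-1}E=V^{-1}-E^\top\tilde D_{t-1}^{-1}E,$$

and adding $N_t$ gives (11) at $t$. Hence $0\prec\tilde D_t^{-1}\preceq C_{0,t}$.

*The chain (10).* Since $Q_t\succ0$, the matrix $\hat M_t=\tilde D_t+O_tQ_tO_t^\top$ is positive definite, and (4) gives $\hat M_t^{-1}=\tilde D_t^{-1}-G_t$. Therefore

$$\hat M_t^{-1}+R_t=\tilde M_t^{-1}=\tilde D_t^{-1}-L_t\Sigma_tL_t^\top. \tag{12}$$

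By (6), this proves the two middle inequalities of (10). In particular $\tilde M_t$ exists and is positive definite. Expanding $O_tQ_tO_t^\top$ and using (5),

$$\hat M_t=H_t-E^\top\big(\tilde D_{t-1}^{-1}-L_{t-1}\Sigma_{t-1}L_{t-1}^\top\big)E=H_t-E^\top\tilde M_{t-1}^{-1}E, \tag{13}$$

where the last term is absent for $t=1$. So $\hat M_t\preceq H_t$, which completes (10).

*The linear system.* Let $\tilde M=\mathrm{blkdiag}\{\tilde M_1,\dots,\tilde M_T\}$. Let $U$ have blocks $E$ just above the diagonal and zeros elsewhere. The two sweeps of Algorithm 1 say that $(\tilde M-U)^\top\tilde{\mathbf q}=-\nabla$ and $(\tilde M-U)\tilde{\mathbf s}=\tilde M\tilde{\mathbf q}$. Thus $\tilde H\tilde{\mathbf s}=-\nabla$, where

$$\tilde H=(\tilde M-U)^\top\tilde M^{-1}(\tilde M-U)=\tilde M+U^\top\tilde M^{-1}U-U-U^\top.$$

The last expression is (7). The middle one is positive definite, because $\tilde M\succ0$ and $\tilde M-U$ is block triangular with invertible diagonal blocks.

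*The error.* By (7) and (13), $H-\tilde H$ is block diagonal with blocks $\hat M_t-\tilde M_t$. By (12),

$$\hat M_t-\tilde M_t=\hat M_t\big(\tilde M_t^{-1}-\hat M_t^{-1}\big)\tilde M_t=\hat M_tR_t\tilde M_t.$$

The chain (10) gives $0\prec\tilde M_t\preceq\hat M_t\preceq H_t$ and $G_t=\tilde D_t^{-1}-\hat M_t^{-1}\preceq C_{0,t}$. Hence $\tilde H\preceq H$, and by (6),

$$\|\hat M_t-\tilde M_t\|\le h^2\operatorname{tr}R_t\le(1-\theta)h^2\operatorname{tr}G_t\le(1-\theta)h^2\operatorname{tr}C_{0,t}.$$

This proves (8). Finally, (2) gives $\operatorname{tr}C_{0,t+1}\le\|A\|^2\operatorname{tr}C_{0,t}+\operatorname{tr}V$. If $\|A\|<1$, induction yields $\operatorname{tr}C_{0,t}\le\tau$, and (9) follows. $\square$

**Remark A.1.** Two examples with $d=2$, $T\ge2$ and $V_0=V=W_t=I$ show the limits of the theorem. Both have $h=2$.

(i) Take $A=0$, $B_t=\mathrm{diag}(1,\sqrt\delta)$ and $\theta=1-2\delta$, with $0<\delta<1/2$. Then $G_t=\mathrm{diag}(1/2,\ \delta/(1+\delta))$, and only the first eigenvalue is kept. So $\hat M_t-\tilde M_t=\mathrm{diag}(0,\delta)$ and $\|\tilde H-H\|=(1-\theta)/2$, while $\tau=2$. No higher power of $1-\theta$ is possible in (9).

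(ii) Take $A=\mathrm{diag}(1,0)$, $B_t=0$ for $t<T$, $B_T=I$ and $\theta=1-1/T$. Then $C_{0,T}=\mathrm{diag}(T,1)$ and $G_T=\mathrm{diag}(T^2/(T+1),\ 1/2)$. Again only the first eigenvalue is kept, so $\hat M_T-\tilde M_T=\mathrm{diag}(0,1)$ and $\|\tilde H-H\|=T(1-\theta)$. With $\|A\|=1$, the constant can thus grow with $T$.

### A.2 Proof of Corollary 3.2

Let $v=\max\{\|V_0\|,\|V\|\}$. For $\mathbf x=(x_1,\dots,x_T)$, dropping the observation terms gives

$$\mathbf x^\top H\mathbf x\ge v^{-1}\big\|\mathbf x-(0,Ax_1,\dots,Ax_{T-1})\big\|^2\ge\mu\|\mathbf x\|^2.$$

By Theorem 3.1, $0\preceq H-\tilde H\preceq\varepsilon\mu I\preceq\varepsilon H$, which is the first claim. It implies $\|\tilde H^{-1}\|\le1/((1-\varepsilon)\mu)$. The second claim now follows from $\tilde{\mathbf s}-\mathbf s=\tilde H^{-1}(H-\tilde H)\mathbf s$. $\square$

### A.3 Proof of Proposition 3.3

Write $J_t=B_t^\top W_t^{-1}B_t$ and $K_t=O_tQ_tO_t^\top$. The matrix $J_t\preceq H_t$ has rank at most $b$, so $\operatorname{tr}J_t\le bh$. Induction in (2) gives $\|C_{0,t}\|\le c$. Since $(Q_t^{-1}+O_t^\top\tilde D_t^{-1}O_t)^{-1}\preceq Q_t$, we have

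$$L_t\Sigma_tL_t^\top\preceq G_t\preceq\tilde D_t^{-1}K_t\tilde D_t^{-1}. \tag{14}$$

For $t<T$, (11) and (2) give $\tilde D_tC_{0,t}A^\top=EC_{0,t+1}$. (This is the familiar formula for the smoother gain, in the absence of data.) Combining it with (14) and $K_{t+1}=J_{t+1}+E^\top L_t\Sigma_tL_t^\top E$, we obtain

$$C_{0,t+1}K_{t+1}C_{0,t+1}\preceq C_{0,t+1}J_{t+1}C_{0,t+1}+A\,C_{0,t}K_tC_{0,t}\,A^\top.$$

So $u_t=\operatorname{tr}(C_{0,t}K_tC_{0,t})$ satisfies $u_1\le bhc^2$ and $u_{t+1}\le bhc^2+\|A\|^2u_t$. It follows that $u_t\le bhc^2/(1-\|A\|^2)$.

By (10), $\|\tilde D_t^{-1}\|\le c$ and $\|C_{0,t}^{-1}\|\le h$. Hence (14) gives

$$\operatorname{tr}G_t\le\|\tilde D_t^{-1}C_{0,t}^{-1}\|^2\,u_t\le\frac{bh^3c^4}{1-\|A\|^2}.$$

The last assertion follows from (8). $\square$
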